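\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\RB}{\mathbb R}
\newcommand{\EB}{\mathbb E}
\newcommand{\PB}{\mathbb P}
\newcommand{\QB}{\mathbb Q}
\newcommand{\ZM}{\mathcal Z}
\newcommand{\OM}{\mathcal O}
\newcommand{\GM}{\mathcal G}
\newcommand{\TM}{\mathcal T}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}

\title{Rounds versus Measurements for High-Dimensional\\ Monotone Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
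We ask how much of a derivative tensor a method must read in order to benefit from it.
A method for a monotone variational inequality in $\RB^d$ may be randomized, and in each round it may take arbitrary exact linear measurements of the operator.
For every fixed $p\ge2$ there is a constant $C$ such that, if $d\ge T^C$, then $T$ rounds with $d^p/T^C$ measurements in total leave a worst-case weak gap $\Omega(T^{-(3p-4)/2})$.
The hard operators are polynomials of degree $p-1$, so one call to the order-$p$ tensor oracle determines them.
They are monotone, with bounded derivatives, on a known polytope that has exponentially many vertices.
Together with existing algorithms, this settles the dimension-free complexity over general compact convex sets.
If the per-round budget is at least $sd^s$ and is $o(d^{s+1})$, then $\Theta(\epsilon^{-2/(3s-1)})$ rounds are necessary and sufficient for operators with $s$ bounded derivatives, and no further smoothness helps.
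For even $p\ge4$ we prove the corresponding tight bound for unconstrained convex polynomials.
\end{abstract}

\section{Introduction}

Let $\ZM\subseteq\RB^d$ be compact and convex, and let $F$ be an operator that is monotone on $\ZM$.
The associated variational inequality (VI) is
\begin{align}
\label{eq:VI}
\text{find } z^*\in\ZM\quad\text{with}\quad \inner{F(z^*)}{z-z^*}\ge0\quad\text{for every }z\in\ZM.
\end{align}
Convex minimization and convex-concave saddle-point problems are special cases.

For Lipschitz operators, mirror-prox reaches weak gap $\epsilon$ after $\OM(\epsilon^{-1})$ evaluations of $F$~\cite{nemirovski}.
An order-$p$ tensor oracle returns $F,\nabla F,\dots,\nabla^{p-1}F$ at a point.
If $\nabla^{p-1}F$ is Lipschitz, $\OM(\epsilon^{-2/(p+1)})$ calls to this oracle suffice~\cite{adil,perseus}, extending the Newton-type method of Monteiro and Svaiter~\cite{ms}.
Liu, Lui and Luo~\cite{source} allow $\nabla^{p-1}F$ to be H\"older continuous with exponent $\nu$ and obtain $\OM(\epsilon^{-2/(p+\nu)})$ calls.
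The Lipschitz case was settled recently.
Chen et al.~\cite{chen} proved the lower bound $\Omega(\epsilon^{-2/(3p-1)})$ for a class of tensor methods.
It was extended to randomized methods in~\cite{matching}, attained up to logarithms in~\cite{matching,jiangyoon}, and attained up to constants in~\cite{optimal}.

All these bounds charge one unit for an answer that consists of about $d^p$ numbers.
Much work therefore seeks the same benefit from less information, for instance through inexact or quasi-Newton Jacobians~\cite{agafonov} or by reusing old Jacobians~\cite{lazy}.
Such savings can be dramatic.
Nesterov~\cite{superfast} showed that Hessians alone give third-order rates in unconstrained convex minimization, and second-order methods for monotone equations under higher-order smoothness are studied in~\cite{equations}.
The VI lower bounds above do not say how far this can go, because their instances remain hard when the whole tensor is supplied.
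They leave open whether a clever sketch, such as $\sqrt d$ Jacobian-vector products or $d^{2.9}$ contractions of $\nabla^2F$ per iteration, recovers part of the gain promised by higher-order smoothness.

We show that in high dimension, and over general feasible sets, it recovers none of that gain.
Our model allows any linear functional of $F$ as a measurement.
It thus covers finite differences, directional derivatives, sketched and subsampled tensors, parallel queries and randomized smoothing.
The results are the following.
\begin{itemize}
\item Fix $p\ge2$ and let $d\ge T^C$, where $C$ depends only on $p$.
Every randomized method with $T$ rounds and $d^p/T^C$ measurements has weak gap $\Omega(T^{-(3p-4)/2})$ on some convex-concave problem over a known polytope with exponentially many vertices (Theorem~\ref{thm:vi}).
The operator is a polynomial of degree $p-1$ with bounded derivatives, so one round of $\OM(d^p)$ measurements determines it.
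\item For the H\"older classes of~\cite{source} with bounded lower-order derivatives, and for each integer $1\le s<p$, every per-round budget between $sd^s$ and $o(d^{s+1})$ has dimension-free round complexity $\Theta(\epsilon^{-2/(3s-1)})$ (Corollary~\ref{cor:staircase}).
Thus $o(d^2)$ measurements per round cannot improve on $\epsilon^{-1}$, $o(d^3)$ cannot improve on $\epsilon^{-2/5}$, and $o(d^4)$ cannot improve on $\epsilon^{-1/4}$.
\item For even $p\ge4$ the threshold $d^p$ also occurs without constraints.
Under the same conditions on the dimension and the budget, convex polynomials of degree $p$ force objective residual $\Omega(T^{-(3p-2)/2})$, which is tight (Theorem~\ref{thm:convex}).
\end{itemize}
Table~\ref{table:main} places the VI results next to the earlier ones.

\begin{table}[t]
\caption{Dimension-free number of rounds needed to find an $\epsilon$-weak solution over a general compact convex set.}
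\label{table:main}
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Information per round & Operator & Rounds & Reference\\
\midrule
order-$p$ oracle & $\nabla^{p-1}F$ is $\nu$-H\"older & $\OM(\epsilon^{-2/(p+\nu)})$ & \cite{source}\\
order-$s$ oracle & $\nabla^{s-1}F$ is Lipschitz & $\OM(\epsilon^{-2/(3s-1)})$ & \cite{nemirovski,optimal}\\
order-$(s+1)$ oracle & polynomial of degree $s$ & $1$ & Taylor's formula\\
any $o(d^{s+1})$ measurements & polynomial of degree $s$ & $\Omega(\epsilon^{-2/(3s-1)})$ & Theorem~\ref{thm:vi}\\
\bottomrule
\end{tabular}
\end{table}

The proof hides a chain of directions inside a Gaussian tensor, and both ingredients have a history.
Chains of powers of differences come from~\cite{arjevani,implementable}, and saddle-point chains appear in~\cite{adil,chen}.
Simchowitz, El Alaoui and Recht~\cite{simchowitz} used planted Gaussian matrices and truncated likelihood ratios for matrix-vector queries.
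Zhang et al.~\cite{masking} conceal cubic and quartic terms by fixed Gaussian tensors in a first-order nonconvex lower bound.
For general linear measurements, the closest work is by Kacham and Woodruff~\cite{kacham}.
They show that recovering a planted matrix with $d^{2-\delta}$ measurements per round takes $\Omega(\log d/\log\log d)$ rounds, and they extend their method to tensors.

Two further ideas are needed here.
First, the information bound of~\cite{kacham} grows geometrically with the number of rounds, so it would require $d$ to be exponential in $T$.
For $p\ge3$ we track the few directions that have been measured heavily, and a resampling argument shows that their overlap with the chain grows only additively.
Second, the saddle-point chain is monotone only under sign constraints on the hidden directions, and announcing these constraints would reveal the directions.
We enforce them through the convex hull of all paths of a large random tree, only one of which is active.

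\paragraph{Organization}
Section~\ref{sec:prelim} defines the model and proves two Gaussian lemmas.
Section~\ref{sec:hiding} shows that the end of the chain stays hidden.
Section~\ref{sec:lower} builds the optimization problems.
Section~\ref{sec:discussion} compares VIs with convex minimization and describes the limits of the results.

\section{Preliminaries}
\label{sec:prelim}

The symbol $\|\cdot\|$ denotes the Euclidean (Frobenius) norm of a vector, matrix or tensor.
The symbol $\|\cdot\|_\op$ denotes its norm as a multilinear form on unit vectors.
Constants $c,C>0$ depend only on $p$ and may change between occurrences.

\begin{definition}[$\epsilon$-weak solution]
The weak gap of $z\in\ZM$ is $m(z)=\max_{u\in\ZM}\inner{F(u)}{z-u}$.
We call $z$ an $\epsilon$-weak solution of~\eqref{eq:VI} when $m(z)\le\epsilon$.
\end{definition}

\begin{assumption}
\label{ass:monotone}
The set $\ZM$ is compact and convex with diameter at most $1$.
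The operator $F:\RB^d\to\RB^d$ satisfies $\inner{F(z)-F(u)}{z-u}\ge0$ for $z,u\in\ZM$.
\end{assumption}

\begin{assumption}
\label{ass:smooth}
For an integer $p\ge2$, an exponent $\nu\in[0,1]$ and all $z,u\in\ZM$,
\begin{align*}
\|\nabla^iF(z)\|_\op\le1\quad(0\le i\le p-1),\qquad
\|\nabla^{p-1}F(z)-\nabla^{p-1}F(u)\|_\op\le\|z-u\|^\nu.
\end{align*}
\end{assumption}

\begin{definition}[$(T,W)$-method]
A $(T,W)$-method knows $\ZM$ and runs for $T$ rounds.
In each round it selects finitely many real linear functionals on the space of operators and receives their exact values at $F$.
Whatever the answers are, it selects at most $W$ functionals in total and outputs a point $\bar z\in\ZM$.
Its choices are arbitrary measurable functions of $\ZM$, a random seed and the answers from earlier rounds.
\end{definition}

One call to the order-$s$ oracle is one round of at most $sd^s$ measurements.
For a minimization problem, the functionals act on the objective.

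We use the following standard facts~\cite{blm,vershynin}.
Let $g$ have independent $\mathcal N(0,1/d)$ entries.
\begin{enumerate}[label=(F\arabic*)]
\item If $\PB(g\in\mathcal A)\ge1/2$, then $\PB(\mathrm{dist}(g,\mathcal A)>r)\le e^{-r^2d/2}$.
If $\phi$ is $1$-Lipschitz, then $\PB(\phi(g)>\EB\phi(g)+r)\le e^{-r^2d/2}$.
\item Every polynomial $\phi$ satisfies $\mathrm{Var}\,\phi(g)\le d^{-1}\EB\|\nabla\phi(g)\|^2$.
\item Consider the subsets of $\RB^\ell$ given by a fixed Boolean formula in $k\ge2$ arbitrary polynomial inequalities of degree at most $2p$.
This class has VC dimension at most $(k\ell)^C$.
Hence, for $B$ independent samples, the largest difference between the empirical and true probability of such a set has expectation at most $(k\ell)^C/\sqrt B$.
\end{enumerate}

A tensor is \emph{off-diagonal} if its entries vanish whenever two indices coincide.
Contracting some slots with vectors preserves this property in the other slots.
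Let $\TM\subseteq(\RB^d)^{\otimes p}$ be the off-diagonal subspace, and let $X^\circ$ be the projection of $X$ onto $\TM$.
Write $X[u]_a$ for the contraction of slot $a$ of $X$ with $u$.
For an orthogonal projection $\Pi$ whose range has orthonormal basis $(A_r)$, define a symmetric $d\times d$ matrix $M(\Pi)$ by
\begin{align}
\label{eq:M}
u^\top M(\Pi)u=d^{1-p}\sum_{a=1}^p\sum_r\|A_r[u]_a\|^2 .
\end{align}
For unit $u$, the inner sum equals $\tr(\Pi E_{a,u})$, where $E_{a,u}$ applies $uu^\top$ in slot $a$ and has rank $d^{p-1}$.
Therefore
\begin{align}
\label{eq:Mbounds}
0\preceq M(\Pi)\preceq pI,\qquad \tr M(\Pi)=p\,d^{1-p}\,\mathrm{rank}\,\Pi .
\end{align}

A \emph{strategy} for probing a tensor $X$ is a sequence of orthogonal projections $0=\Pi_0\preceq\Pi_1\preceq\cdots$ with ranges in $\TM$.
The projection $\Pi_{t+1}$ is a function of the transcript $Y_t=(\Pi_1X,\dots,\Pi_tX)$.

\begin{lemma}
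\label{lem:adaptive}
Run a strategy on $X=S+N/\beta$, where $S$ and $\beta>0$ are fixed and $N$ has independent standard Gaussian entries.
\begin{enumerate}[label=(\roman*)]
\item Replacing $S$ by $S+\Delta$ multiplies the law of $Y_t$ by the density
$\exp(\beta\inner{\Pi_tN}{\Delta}-\beta^2\|\Pi_t\Delta\|^2/2)$, where $\Pi_tN=\beta\Pi_t(X-S)$.
\item With probability at least $1-e^{-d}$, we have $\|\Pi_tN\|_\op\le C\sqrt d$.
\item Let $0<\delta\le1$. With probability at least $1-2p\,9^d\exp(-\delta^2d^{p-1}/32)$, all $u$ and $a$ satisfy
\begin{align*}
\|(\Pi_tN)[u]_a\|^2\le d^{p-1}\big(u^\top M(\Pi_t)u+\delta\|u\|^2\big).
\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
Orthogonal components of a standard Gaussian are independent.
By induction on $t$, the tensor $(I-\Pi_t)N$ is therefore standard Gaussian on $\ker\Pi_t$, conditionally on $Y_t$.
Taking the conditional expectation of the density $\exp(\beta\inner N\Delta-\beta^2\|\Delta\|^2/2)$ proves (i).

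For a fixed unit tensor $D$, we have $\inner{\Pi_tN}D=\EB[\inner ND\mid Y_t]$.
Jensen's inequality gives $\EB e^{r\inner{\Pi_tN}D}\le e^{r^2/2}$ for all $r$.
The norm $\|\Pi_tN\|_\op$ is at most twice the maximum over products of vectors from a $1/(2p)$-net of the sphere.
There are at most $e^{Cd}$ such products, which proves (ii).

For unit $u$, the same conditional law gives
\begin{align*}
Z(u):=\|(\Pi_tN)[u]_a\|^2-\tr(\Pi_tE_{a,u})=\EB\big[\|N[u]_a\|^2-d^{p-1}\,\big|\,Y_t\big].
\end{align*}
The variable $\|N[u]_a\|^2$ is chi-squared with $d^{p-1}$ degrees of freedom.
By Jensen's inequality, $\EB e^{rZ(u)}\le\exp(2r^2d^{p-1})$ for $|r|\le1/4$.
Hence $|Z(u)|>\delta d^{p-1}/2$ has probability at most $2\exp(-\delta^2d^{p-1}/32)$.
Since $Z$ is a quadratic form, the maximum of $|Z|$ on the sphere is at most twice its maximum on a $1/4$-net of size $9^d$.
A union bound proves (iii).
\end{proof}

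For vectors $g_i$ and a tuple $J=(i_1,\dots,i_p)$, with repetitions allowed, put $g_J=g_{i_1}\otimes\dots\otimes g_{i_p}$.
Let $g_J^a(x)$ be this product with factor $a$ replaced by $x$.
For $a\ne b$, let $g_J^{ab}(x,y)$ be the product with factors $a,b$ replaced by $x,y$.

\begin{lemma}
\label{lem:moments}
Let the $g_i$ be independent $\mathcal N(0,I/d)$ vectors.
Every off-diagonal tensor $D$ of order $k\ge1$ satisfies
\begin{align}
\label{eq:second}
\EB\inner D{g_{i_1}\otimes\dots\otimes g_{i_k}}^2\le k!\,d^{-k}\|D\|^2.
\end{align}
Let $\Pi$ be a fixed orthogonal projection with range in $\TM$ and rank at most $\kappa d^p$.
Let $\Gamma$ be the matrix of the quadratic form $x\mapsto\|\Pi g_J^a(x)\|^2$. Then
\begin{align}
\label{eq:moments}
\EB\|\Pi g_J\|^2\le p!\,\kappa,\qquad \EB\Gamma\preceq p!\,M(\Pi),\qquad \EB\|\Gamma-\EB\Gamma\|^2\le C\sqrt\kappa.
\end{align}
\end{lemma}

\begin{proof}
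Each monomial $\prod_s(g_{i_s})_{l_s}$ with distinct $l_1,\dots,l_k$ has second moment $d^{-k}$.
Two such monomials are orthogonal unless their sets $\{l_1,\dots,l_k\}$ agree.
Cauchy--Schwarz within each group of $k!$ monomials proves~\eqref{eq:second}.
Summing~\eqref{eq:second} over $D=A_r$, or over $D=A_r[x]_a$, gives the first two bounds in~\eqref{eq:moments}.

For the third bound, write $\Gamma=K^\top K$ with $Kx=\Pi g_J^a(x)$, and put $\rho=\max_b\|g_{i_b}\|$.
Let $\partial_{ik}$ denote differentiation in $(g_i)_k$.
For $D$ in the range of $\Pi$,
\begin{align*}
\sum_{i,k}\|(\partial_{ik}K)^\top D\|^2
\le p\sum_{b\ne a}\sum_{l,k}\inner D{g_J^{ab}(e_l,e_k)}^2
\le p^2\rho^{2p-4}\|D\|^2.
\end{align*}
Apply this to the columns of $K$, and apply (F2) to the entries of $\Gamma$. We obtain
\begin{align*}
\EB\|\Gamma-\EB\Gamma\|^2\le\frac4d\,\EB\sum_{i,k}\|(\partial_{ik}K)^\top K\|^2\le\frac{4p^2}d\,\EB\big[\rho^{2p-4}\|K\|^2\big].
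\end{align*}
Now $\|K\|\le\sqrt d\,\rho^{p-1}$ and $\EB\|K\|^2\le p!\tr M(\Pi)\le C\kappa d$.
Each fixed moment of $\rho$ is bounded, so Cauchy--Schwarz completes the proof.
\end{proof}

\section{Hiding a Chain in a Gaussian Tensor}
\label{sec:hiding}

Fix $p\ge2$, and let $n$ be larger than a suitable constant depending on $p$. Set
\begin{align}
\label{eq:parameters}
\omega=n^{-12p},\qquad d\ge\omega^{-11},\qquad
\lambda=\begin{cases}1/100,&p=2,\\ n^{2p},&p\ge3,\end{cases}\qquad \beta=\lambda\sqrt d.
\end{align}
Within this construction, $o(\cdot)$ refers to $n\to\infty$, uniformly in $d$ and in the strategy.

Take a rooted tree of depth $n$ in which each internal node has $B=\lceil e^{\omega^2d}\rceil$ children.
Attach an independent $\mathcal N(0,I/d)$ vector to every node.
Independently choose a uniform root-to-leaf path, called the \emph{active path}, and let $v_0,\dots,v_n$ be its vectors.
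The link function $\theta$ is one of
\begin{align}
\label{eq:links}
\theta(x,y)=y\otimes(x-y)^{\otimes(p-1)},\qquad\qquad \theta(x,y)=(x-y)^{\otimes p}.
\end{align}
With an independent standard Gaussian tensor $G$, define
\begin{align}
\label{eq:X}
S=\sum_{i=1}^n\theta(v_{i-1},v_i),\qquad X=S+G/\beta.
\end{align}
We write $S_{\le j}$ and $S_{>j}$ for the sums over $i\le j$ and $i>j$.

Consider a strategy with $T$ rounds, where
\begin{align}
\label{eq:budget}
2T+2\le n,\qquad \mathrm{rank}\,\Pi_T\le\omega^{11}d^p.
\end{align}
At the end it produces a guess $q$, a function of $Y_T$ with $\|q\|\le1$.
Put $\Pi_{T+1}=\Pi_T$ and $q_{T+1}=q$, and put $q_t=0$ for $t\le T$.

For $p\ge3$, let $U_t$ be the span of all eigenvectors of $M(\Pi_1),\dots,M(\Pi_t)$ with eigenvalue above $\omega^5$.
These are the heavily measured directions.
For $p=2$, let $U_t=\{0\}$.
Denote the projection onto $U_t$ by $P_t$.
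By~\eqref{eq:Mbounds},
\begin{align}
\label{eq:dim}
\dim U_t\le np\,\omega^6d\le\omega^5d.
\end{align}
Set $\tau=\omega/(4\lambda)$ and $\sigma=\omega^{5/4}$.
For $0\le t\le T+1$, let $\GM_t$ be the event
\begin{align}
\label{eq:good}
\|\Pi_tS_{>2t}\|\le\tau,\qquad \|P_tv_i\|\le t\sigma\quad(2t\le i\le n),\qquad |\inner{q_t}{v_n}|\le\omega.
\end{align}
It says that the strategy has advanced by at most two links per round.
The event $\GM_0$ always holds.
Both $\GM_t$ and $\GM_{t+1}$ are determined by $Y_t$ and $v_0,\dots,v_n$.

We first analyze one round when the unexplored vectors are fresh Gaussians, in place of tree vectors.

\begin{lemma}
\label{lem:round}
Fix a strategy satisfying~\eqref{eq:budget}, an integer $0\le t\le T$, and vectors $v_0,\dots,v_j$, where $j=2t$.
Let $V=(v_{j+1},\dots,v_n)$ consist of independent $\mathcal N(0,I/d)$ vectors, and define $X$ by~\eqref{eq:X}.
The resulting law $\widetilde\PB$ of $(Y_t,V)$ satisfies
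\begin{align*}
\widetilde\PB(\GM_t\setminus\GM_{t+1})\le e^{-\omega^3d}.
\end{align*}
\end{lemma}

\begin{proof}
\emph{Step 1: change of measure.}
Let $\QB$ be the law under which $V$ is Gaussian and $Y_t$ is generated, independently of $V$, from $S_{\le j}+N/\beta$.
Put $A=\Pi_tN/\sqrt d$, which is a function of $Y_t$.
By Lemma~\ref{lem:adaptive}(i), the density of $\widetilde\PB$ with respect to $\QB$ is
\begin{align}
\label{eq:L}
L(V)=\exp\Big(\lambda d\inner A{S_{>j}(V)}-\frac{\lambda^2d}2\|\Pi_tS_{>j}(V)\|^2\Big).
\end{align}
Its square is $\exp(\beta^2\|\Pi_tS_{>j}\|^2)$ times the density for the shift $2S_{>j}$.
Since $\beta^2\tau^2=\omega^2d/16$,
\begin{align}
\label{eq:L2}
\EB_\QB\big[L(V)^2\mathbf 1_{\GM_t}\,\big|\,V\big]\le e^{\omega^2d/16}.
\end{align}
By Cauchy--Schwarz, every event $\mathcal E$ satisfies
\begin{align}
\label{eq:change}
\QB(\mathcal E)\le e^{-\omega^2d/4}\quad\Longrightarrow\quad\widetilde\PB(\GM_t\cap\mathcal E)\le e^{-3\omega^2d/32}.
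\end{align}
Under $\QB$, the objects $A$, $\Pi_t$, $\Pi_{t+1}$, $P_t$, $P_{t+1}$ and $q_{t+1}$ are independent of $V$.
In particular, $\QB(|\inner{q_{t+1}}{v_n}|>\omega)\le2e^{-\omega^2d/2}$.
Thus~\eqref{eq:change} handles the last condition of $\GM_{t+1}$.

\emph{Step 2: the case $p=2$.}
View $V$ as a matrix with $d$ rows.
Then $S_{>j+2}(V)=VKV^\top$ for a fixed tridiagonal matrix $K$ with $\|K\|_\op\le4$.
Fix $Y_t$.
By~\eqref{eq:moments}, a Gaussian copy $g$ of $V$ has $\EB\|\Pi_{t+1}(gKg^\top)\|^2\le Cn^2\omega^{11}$.
Also $\EB\|g^\top g-I\|^2\le Cn^2/d$.
So the set
\begin{align*}
\{g:\ \|g\|_\op\le2,\ \|\Pi_{t+1}(gKg^\top)\|\le\omega\}
\end{align*}
has Gaussian measure at least $1/2$.
By (F1), outside an event of $\QB$-probability $e^{-\omega^2d/2}$, some $g$ in this set has $\|V-g\|\le\omega$. Then
\begin{align*}
\|\Pi_{t+1}S_{>j+2}(V)\|\le\omega+\|V-g\|\,\|K\|_\op(\|V\|_\op+\|g\|_\op)\le21\omega\le\tau.
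\end{align*}
As $P_{t+1}=0$, the lemma follows from~\eqref{eq:change}. From now on $p\ge3$.

\emph{Step 3: typical configurations.}
Let $R=U_{t+1}\cap U_t^\perp$, with projection $P_R=P_{t+1}-P_t$.
The definition of $U_t$ gives
\begin{align}
\label{eq:light}
u^\top M(\Pi_t)u\le\omega^5\|u\|^2\quad(u\in R),\qquad M(\Pi_{t+1})\preceq pP_{t+1}+\omega^5I.
\end{align}
Apply Lemma~\ref{lem:adaptive}(ii) and (iii) with $\delta=\omega^5$.
Since $p\ge3$, we have $\delta^2d^{p-1}\ge d/\omega$.
Hence, outside an event of $\QB$-probability $2e^{-d}$,
\begin{align}
\label{eq:noise}
\|A\|_\op\le C,\qquad \|A[u]_a\|^2\le2\omega^5d^{p-2}\|u\|^2\quad(u\in R,\ 1\le a\le p).
\end{align}
Fix a transcript for which~\eqref{eq:noise} holds.

Call $J$ a \emph{word} if $J\in\{i-1,i\}^p$ for some $j+2\le i\le n$.
There are at most $2^pn$ words, and they involve only vectors of $V$.
Each link with index $i\ge j+2$ is a signed sum of at most $2^p$ tensors $v_J$.
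For $u$ in the unit ball of $R$, let $\mathcal A_u$ be the set of $g=(g_{j+1},\dots,g_n)$ such that, for all indices $i$, words $J$, slots $a\ne b$ and vectors $x$,
\begin{gather}
\|g_i\|\le2,\qquad\|P_{t+1}g_i\|\le\omega^2,\qquad\|\Pi_{t+1}g_J\|\le\omega^2,\qquad\|\Pi_tg_J^a(u)\|\le\omega^2,\label{eq:T1}\\
|\inner A{g_J^{ab}(u,x)}|\le\omega^2\|x\|,\label{eq:T2}\\
\|\Pi_{t+1}g_J^a(x)\|^2\le p\cdot p!\,\|P_{t+1}x\|^2+2\omega^2\|x\|^2.\label{eq:T3}
\end{gather}
We check that $\mathcal A_u$ has Gaussian measure at least $1/2$.
The first condition in~\eqref{eq:T1} fails with probability at most $e^{-d/2}$.
The other three norms have second moments at most $C\omega^5$, by~\eqref{eq:dim}, \eqref{eq:moments} and~\eqref{eq:light}.
The norm of the linear form in~\eqref{eq:T2} has second moment
\begin{align*}
\sum_l\EB\inner A{g_J^{ab}(u,e_l)}^2\le p!\,d^{2-p}\|A[u]_a\|^2\le C\omega^5,
\end{align*}
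by~\eqref{eq:second} and~\eqref{eq:noise}.
For~\eqref{eq:T3}, take $\Gamma$ from Lemma~\ref{lem:moments} with $\Pi=\Pi_{t+1}$.
By~\eqref{eq:moments} and~\eqref{eq:light}, the condition holds when $\|\Gamma-\EB\Gamma\|\le\omega^2$, and this norm also has second moment at most $C\omega^5$.
Markov's inequality bounds the total failure probability by $Cn\omega\le1/2$.

Take an $\omega^2$-net of the unit ball of $R$ with at most $(3/\omega^2)^{\omega^5d}\le e^{\omega^2d/8}$ points.
Let $\mathcal R$ be the event that~\eqref{eq:noise} holds and that $\mathrm{dist}(V,\mathcal A_u)\le\omega$ for every $u$ in the net.
By (F1),
\begin{align}
\label{eq:regular}
\QB(\mathcal R^c)\le2e^{-d}+e^{-3\omega^2d/8}\le e^{-\omega^2d/4}.
\end{align}

\emph{Step 4: estimates on $\mathcal R$.}
For $u$ in the net, write $V=g+w$ with $g\in\mathcal A_u$ and $\|w\|\le\omega$, and expand each tensor product in $w$.
Terms with $k$ factors from $w$ have norm at most $C\omega^k$.
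Their pairing with $A$ is also at most $C\omega^k$, because they have rank one.
We bound the terms with $k\le1$ by~\eqref{eq:T1} and~\eqref{eq:T3}, using $\|P_{t+1}w_i\|\le\|P_{t+1}v_i\|+\omega^2$. This gives
\begin{align}
\label{eq:R1}
\|v_i\|\le3,\qquad\|P_{t+1}v_i\|\le2\omega,\qquad
\|\Pi_{t+1}v_J\|\le C\Big(\omega^2+\max_{i\in J}\|P_{t+1}v_i\|\Big).
\end{align}
In the same way, \eqref{eq:T1} and~\eqref{eq:T2} give
\begin{align}
\label{eq:R2}
\|\Pi_tv_J^a(u)\|\le C\omega,\qquad|\inner A{v_J^a(u)}|\le C\omega^2,\qquad|\inner A{v_J^{ab}(u,u)}|\le C\omega.
\end{align}
For the middle bound, apply~\eqref{eq:T2} with $x=g_{i_b}$ when $k=0$ and with $x=w_{i_b}$ when $k=1$.
For the last bound, apply it with $x=u$ when $k=0$.
Moving $u$ by $\omega^2$ changes each quantity in~\eqref{eq:R2} by at most $C\omega^2$.
So~\eqref{eq:R2} holds on the whole unit ball of $R$.

\emph{Step 5: resampling the new directions.}
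Fix $i\ge j+2$, and let $\xi\sim\mathcal N(0,I/d)$ be independent of everything else.
Obtain $V'$ from $V$ by replacing $v_i$ with $v_i'=v_i-P_Rv_i+P_R\xi$.
Under $\QB$ and conditionally on $Y_t$, the family $V'$ has the law of $V$ and is independent of $P_Rv_i$.
In particular, $\EB_\QB L(V')=1$.

Suppose that $\GM_t\cap\mathcal R$ holds and $\|P_R\xi\|\le\omega$.
Then $v_i'-v_i=3\omega u$ for some $u$ in the unit ball of $R$.
At most two links change, with indices $i$ and $i+1$.
Thus $\Delta=S_{>j}(V')-S_{>j}(V)$ is a signed sum of at most $C$ tensors, each obtained from some $v_J$ by replacing $k\ge1$ factors with $3\omega u$.
We use~\eqref{eq:R2} for the terms with $k=1$ and for the pairing of $A$ with the terms with $k=2$.
The bound $C\omega^k$ suffices for the rest. This yields
\begin{align*}
|\inner A\Delta|\le C\omega^3,\qquad\|\Pi_t\Delta\|\le C\omega^2.
\end{align*}
By~\eqref{eq:L} and $\|\Pi_tS_{>j}(V)\|\le\tau$,
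\begin{align*}
\log\frac{L(V)}{L(V')}\le\lambda d\,|\inner A\Delta|+\lambda^2d\,\tau\|\Pi_t\Delta\|+\frac{\lambda^2d}2\|\Pi_t\Delta\|^2\le C\lambda\omega^3d.
\end{align*}
By~\eqref{eq:dim}, the event $\|P_R\xi\|\le\omega$ has probability at least $1/2$ given $(Y_t,V)$.
By~\eqref{eq:dim} and (F1), $\QB(\|P_Rv_i\|>\sigma\mid Y_t)\le e^{-\sigma^2d/8}$.
It follows that
\begin{align}
\widetilde\PB\big(\GM_t\cap\mathcal R\cap\{\|P_Rv_i\|>\sigma\}\big)
&\le2e^{C\lambda\omega^3d}\,\EB_\QB\big[L(V')\mathbf 1\{\|P_Rv_i\|>\sigma\}\big]\notag\\
&\le2e^{C\lambda\omega^3d-\sigma^2d/8}\le2e^{-\sigma^2d/16}.\label{eq:resample}
\end{align}
The last step uses $\lambda\omega^3/\sigma^2=n^{-4p}$.

\emph{Step 6: conclusion.}
Suppose that $\GM_t\cap\mathcal R$ holds and that $\|P_Rv_i\|\le\sigma$ for all $i\ge j+2$.
Then $\|P_{t+1}v_i\|\le(t+1)\sigma$ for these $i$.
The sum $S_{>j+2}$ involves only these vectors, so~\eqref{eq:R1} gives
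\begin{align*}
\|\Pi_{t+1}S_{>j+2}\|\le Cn^2\sigma=4Cn^{2-p}\tau\le\tau.
\end{align*}
These are the first two conditions of $\GM_{t+1}$.
By~\eqref{eq:change}, \eqref{eq:regular} and~\eqref{eq:resample},
\begin{equation*}
\widetilde\PB(\GM_t\setminus\GM_{t+1})\le2e^{-3\omega^2d/32}+2ne^{-\omega^{5/2}d/16}\le e^{-\omega^3d}.\qedhere
\end{equation*}
\end{proof}

We now return to the tree and show that knowing it does not help.

\begin{theorem}
\label{thm:hiding}
Assume~\eqref{eq:parameters} and~\eqref{eq:budget}, and let $X$ be given by~\eqref{eq:X}.
Allow the strategy and its guess to depend also on a random seed and on the whole tree with its vectors.
Then $|\inner q{v_n}|\le\omega$ with probability $1-o(1)$.
\end{theorem}

\begin{proof}
Fix $t\le T$, and put $j=2t$ and $\mathcal B=\GM_t\setminus\GM_{t+1}$.
It suffices to prove $\PB(\mathcal B)=o(1/n)$.
Condition on the seed and on the position of the active node at depth $j$.
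This does not change the law of the tree vectors.
Let $\pi$ be the uniform distribution on the sequences $V$ read along the paths below that node, and let $\gamma$ be the Gaussian law of $V$.
Let $\delta_\pi$ be the supremum of $|\pi(\mathcal A)-\gamma(\mathcal A)|$ over the class in (F3), for the Boolean formula described below.

For a fixed tree, the strategy and $v_0,\dots,v_j$ are fixed.
So $\QB$ and $L$ are defined as in Lemma~\ref{lem:round}.
Put $\Lambda=e^{\omega^2d/8}$.
From $L\le\min\{L,\Lambda\}+L^2/\Lambda$ and~\eqref{eq:L2}, which holds for every $V$, we obtain
\begin{align*}
\PB(\mathcal B\mid\text{tree})
=\EB_{Y_t\sim\QB}\int L\,\mathbf 1_{\mathcal B}\,d\pi
\le\EB_{Y_t\sim\QB}\int_0^\Lambda\pi\big(\mathcal B\cap\{L>r\}\big)\,dr+e^{-\omega^2d/16}.
\end{align*}
For fixed $Y_t$ and $r$, the set $\mathcal B\cap\{L>r\}$ is described by~\eqref{eq:good} and~\eqref{eq:L}.
This is a fixed Boolean formula in at most $3n$ polynomial inequalities of degree at most $2p$ in $V$.
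Replacing $\pi$ by $\gamma$ therefore costs at most $\Lambda\delta_\pi$.
After this replacement, the first term is at most $\widetilde\PB(\mathcal B)\le e^{-\omega^3d}$.

Group the paths below the node according to their sequence of child labels after the first step.
Each group consists of $B$ disjoint paths, which give $B$ independent samples from $\gamma$.
The measure $\pi$ is the average of the empirical measures of the groups.
By (F3) and the triangle inequality, $\EB\delta_\pi\le(nd)^Ce^{-\omega^2d/2}$. Consequently,
\begin{align*}
\PB(\mathcal B)\le e^{-\omega^3d}+(nd)^Ce^{-3\omega^2d/8}+e^{-\omega^2d/16}.
\end{align*}
This is $o(1/n)$, because $\omega^3d\ge d^{8/11}$ and $n\le d$.
\end{proof}

\section{The Lower Bounds}
\label{sec:lower}

We turn $X$ into an optimization problem.
Write $X^\circ=S+H$, where $H=G^\circ/\beta-(S-S^\circ)$.

\begin{lemma}
\label{lem:geometry}
Under~\eqref{eq:parameters}, the following statements hold with probability $1-o(1)$.
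\begin{enumerate}[label=(\roman*)]
\item Every node vector $v$ has $|\|v\|^2-1|\le n\omega$, and vectors $v,v'$ of distinct nodes have $|\inner v{v'}|\le n\omega$.
In particular, the Gram matrix of each path has operator norm at most $2$.
\item $\|X^\circ\|_\op\le C$.
\item If $p\ge3$, then $\|H\|_\op\le Cn^{-2p}$.
If $p=2$, then $|\inner H{v\otimes v'}|\le Cn\omega$ for all node vectors $v,v'$.
\end{enumerate}
\end{lemma}

\begin{proof}
There are at most $e^{4n\omega^2d}$ pairs of nodes.
By Bernstein's inequality, each pair violates (i) with probability at most $2e^{-cn^2\omega^2d}$.
This proves (i).

The active vectors are independent Gaussians, and at most $Cd^{p-1}$ entries of a tensor have a repeated index.
Hence $\EB\|S-S^\circ\|^2\le Cn^2/d$, and $\|S-S^\circ\|\le\omega$ with probability $1-o(1)$.
Lemma~\ref{lem:adaptive}(ii), applied to the projection onto $\TM$, then gives $\|H\|_\op\le C/\lambda+\omega$.
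Cauchy--Schwarz in the first two slots and the Gram bound give $\|S\|_\op\le C$.
This proves (ii), and (iii) for $p\ge3$.

For $p=2$, fix a tree satisfying (i).
Each $\inner{G^\circ}{v\otimes v'}$ is a centered Gaussian with variance at most $4$.
A union bound over pairs shows that, with probability $1-o(1)$, all of them are at most $n\omega\sqrt d$ in absolute value.
\end{proof}

\begin{theorem}
\label{thm:vi}
For every integer $p\ge2$ there are $c,C>0$ with the following property.
Let $T\ge2$, $d\ge T^C$ and $W\le d^p/T^C$.
For every $(T,W)$-method in dimension $d$, there are a polytope $\ZM$ and a polynomial operator $F$ of degree at most $p-1$ such that
\begin{align*}
m(\bar z)\ge c\,T^{-(3p-4)/2}\qquad\text{with probability at least }9/10.
\end{align*}
The instance satisfies Assumption~\ref{ass:monotone}, and $\|\nabla^iF\|_\op\le1$ on $\ZM$ for every $i\ge0$.
Moreover, $\ZM$ is a product of two polytopes, and $F$ is the saddle operator of a function that is convex-concave on $\ZM$.
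\end{theorem}

\begin{proof}
We build the instance in $\RB^d\times\RB^d$.
Replacing $d$ by $\lfloor d/2\rfloor$, and fixing a spare coordinate to zero, changes only the constants.
Let $n=\max\{2T+2,n_0\}$, where $n_0$ is a large constant depending on $p$.
For large enough $C$, the hypotheses give $d\ge\omega^{-11}$ and $W\le\omega^{11}d^p$.

\emph{The instance.}
Use the first link function in~\eqref{eq:links}, and set
\begin{align*}
h=n^{-1/2},\qquad r=\frac h{2n},\qquad\zeta=n^2\omega,\qquad\mu=n^{1-2p}.
\end{align*}
For each root-to-leaf path $\ell$, with vectors $v_0^\ell,\dots,v_n^\ell$, put
\begin{align*}
x^\ell=\sum_{i=0}^n(h-ir)\,v_i^\ell,\qquad y^\ell=h\sum_{i=1}^nv_i^\ell.
\end{align*}
Let $\mathcal X=\mathrm{conv}\{x^\ell\}$, $\mathcal Y=\mathrm{conv}\{y^\ell\}$ and $\ZM=\mathcal X\times\mathcal Y$.
This set depends on the tree but not on the active path. Define
\begin{align*}
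\Phi(x,y)=\inner{X^\circ}{y\otimes x^{\otimes(p-1)}}+\frac\mu2\|x\|^2,\qquad F=(\nabla_x\Phi,-\nabla_y\Phi).
\end{align*}
With the abbreviations $x_i=\inner{v_i}x$ and $y_i=\inner{v_i}y$,
\begin{align}
\label{eq:Phi}
\Phi(x,y)=\sum_{i=1}^ny_i(x_{i-1}-x_i)^{p-1}+\inner H{y\otimes x^{\otimes(p-1)}}+\frac\mu2\|x\|^2.
\end{align}

\emph{Reduction to a strategy.}
The operator $F$ is an affine function of $X^\circ$.
So each measurement equals $\inner DX$ plus a known number, for some known $D\in\TM$.
Let $\Pi_t$ project onto the span of the tensors $D$ selected in the first $t$ rounds.
This strategy simulates the method and satisfies~\eqref{eq:budget}.
For the output $\bar z=(\bar x,\bar y)$, take $q=\bar x/\max\{2,\|\bar x\|\}$.
With probability at least $9/10$, the conclusions of Theorem~\ref{thm:hiding} and Lemma~\ref{lem:geometry} both hold.
We work on this event.
The Gram bound places $\mathcal X$ and $\mathcal Y$ in the ball of radius $2$, and hence $|\bar x_n|\le2\omega$.

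\emph{Monotonicity.}
Write $x\in\mathcal X$ as a convex combination of the $x^\ell$.
Let $\alpha_i$ be the total weight of the paths through the active node at depth $i$.
Then $1=\alpha_0\ge\alpha_1\ge\dots\ge\alpha_n\ge0$, and Lemma~\ref{lem:geometry}(i) gives $|x_i-(h-ir)\alpha_i|\le\zeta$.
The same argument applies to $y$. Thus, throughout $\ZM$,
\begin{align}
\label{eq:signs}
x_0\ge h-\zeta,\qquad-2\zeta\le x_{i-1}-x_i\le1,\qquad-\zeta\le y_i\le h+\zeta\qquad(1\le i\le n).
\end{align}
The function $\Phi$ is affine in $y$.
For $p=2$, its Hessian in $x$ is $\mu I$.
For $p\ge3$, the sum in~\eqref{eq:Phi} has Hessian
\begin{align*}
(p-1)(p-2)\sum_{i=1}^ny_i(x_{i-1}-x_i)^{p-3}(v_{i-1}-v_i)(v_{i-1}-v_i)^\top\succeq-C\zeta I,
\end{align*}
by~\eqref{eq:signs} and the Gram bound.
The term containing $H$ has Hessian of norm at most $Cn^{-2p}$.
Both bounds are $o(\mu)$, so $\Phi$ is convex-concave on $\ZM$ and $F$ is monotone there.
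Lemma~\ref{lem:geometry}(ii) bounds all derivatives of $F$ on $\ZM$ by $C$.

\emph{The gap.}
Let $u=(x^\ell,y^\ell)$ for the active path $\ell$.
At $u$, each difference $x_{i-1}-x_i$ is within $2\zeta$ of $r$, and each $y_i$ is within $\zeta$ of $h$.
The last two terms of~\eqref{eq:Phi} contribute $\OM(\mu)$ to $\inner{F(u)}{\bar z-u}$.
For $p\ge3$ this follows from the bound on $\|H\|_\op$.
For $p=2$ it follows because $|\inner H{y\otimes x}|\le Cn^2\omega$ at the vertices of $\ZM$, and therefore on all of $\ZM$.
Since $n\zeta\le\mu$,
\begin{align*}
\inner{F(u)}{\bar z-u}=(p-1)hr^{p-2}\sum_{i=1}^n(\bar x_{i-1}-\bar x_i-r)+r^{p-1}\sum_{i=1}^n(h-\bar y_i)+\OM(\mu).
\end{align*}
The first sum equals $\bar x_0-\bar x_n-h/2\ge h/2-\zeta-2\omega$.
The second is at least $-n\zeta$. Therefore
\begin{align*}
m(\bar z)\ge\tfrac12h^2r^{p-2}-C\mu=2^{1-p}n^{-(3p-4)/2}-Cn^{1-2p}\ge c\,T^{-(3p-4)/2}.
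\end{align*}

Rescaling $z$ and $F$ by fixed constants makes the diameter and the derivative bounds at most $1$, and changes the gap by a constant factor.
The probability $9/10$ was taken over the instance and the seed.
By averaging, some fixed instance satisfying the conclusions of Lemma~\ref{lem:geometry} attains it over the seed alone.
\end{proof}

Given a budget function $w$, define the \emph{dimension-free round complexity} of a class as follows.
It is the least $T$ such that, in every dimension $d$, some method with $T$ rounds and at most $w(d)$ measurements per round returns an $\epsilon$-weak solution of each instance with probability at least $2/3$.

\begin{corollary}
\label{cor:staircase}
Fix integers $1\le s<p$ and $\nu\in[0,1]$.
Suppose that $w(d)\ge sd^s$ for all $d$, and that $w(d)/d^{s+1}\to0$ as $d\to\infty$.
Then the class defined by Assumptions~\ref{ass:monotone} and~\ref{ass:smooth} has dimension-free round complexity
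\begin{align*}
\Theta\big(\epsilon^{-2/(3s-1)}\big)\qquad\text{as }\epsilon\to0.
\end{align*}
\end{corollary}

\begin{proof}
The budget pays for one order-$s$ oracle call per round, and $\nabla^{s-1}F$ is $1$-Lipschitz on $\ZM$.
For $s=1$, mirror-prox~\cite{nemirovski} gives weak gap $\OM(1/T)$.
For $s\ge2$, we use the method of Zhang et al.~\cite[Theorem~3.1]{optimal}, with the bound $1$ on the Lipschitz constant and on the initial distance to a solution.
After $\OM(\epsilon^{-2/(3s-1)})$ calls it returns $z\in\ZM$ with $\mathrm{dist}(0,F(z)+N_\ZM(z))\le\epsilon$, where $N_\ZM$ is the normal cone.
Assumption~\ref{ass:monotone} then gives $m(z)\le\epsilon$.

Conversely, fix $T\ge2$ and choose $d\ge T^C$ with $Tw(d)\le d^{s+1}/T^C$.
Apply Theorem~\ref{thm:vi} with order $s+1$.
The hard operator has degree at most $s\le p-1$, so $\nabla^{p-1}F$ is constant and Assumption~\ref{ass:smooth} holds.
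Success with probability $2/3$ therefore requires $\epsilon\ge c\,T^{-(3s-1)/2}$.
\end{proof}

For even orders, the second link function gives an instance that needs no constraints.

\begin{theorem}
\label{thm:convex}
For every even $p\ge4$ there are $c,C>0$ with the following property.
Let $T\ge2$, $d\ge T^C$ and $W\le d^p/T^C$.
For every $(T,W)$-method for minimization over $\RB^d$, there is a convex polynomial $f$ of degree $p$ such that the output $\bar x$ satisfies
\begin{align*}
f(\bar x)-\min f\ge c\,T^{-(3p-2)/2}\qquad\text{with probability at least }9/10.
\end{align*}
The unit ball contains a minimizer of $f$, and all derivatives of $f$ have operator norm at most $1$ on that ball.
\end{theorem}

\begin{proof}
Keep $n$, $h$, $\zeta$ and the notation $x_i$ from the proof of Theorem~\ref{thm:vi}, and use the second link function in~\eqref{eq:links}.
Put $\eta=h^pn^{1-p}=n^{-(3p-2)/2}$ and $c_0=2^{-p}/(12p)$. Define
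\begin{align*}
f(x)=\inner{X^\circ}{x^{\otimes p}}+2c_0\eta\|x\|^p-\frac\eta hx_0=\sum_{i=1}^n(x_{i-1}-x_i)^p-\frac\eta hx_0+\psi(x),
\end{align*}
where $\psi(x)=\inner H{x^{\otimes p}}+2c_0\eta\|x\|^p$.
On the event of Lemma~\ref{lem:geometry}, we have $\|H\|_\op=o(\eta)$.
The Hessian of $\|x\|^p$ dominates $p\|x\|^{p-2}I$.
Hence $\psi$ and $f$ are convex on $\RB^d$, and $c_0\eta\|x\|^p\le\psi(x)\le3c_0\eta\|x\|^p$.

Define $\rho\ge0$ by $\eta\rho^p=\sum_i(x_{i-1}-x_i)^p$.
H\"older's inequality gives $|x_0-x_i|\le h\rho$ for all $i$, and Young's inequality gives $\rho^p-\rho\ge-1+1/p$. Thus
\begin{align}
\label{eq:convex}
\frac{f(x)}\eta\ge-1+\frac1p-\frac{\min_ix_i}h+c_0\|x\|^p.
\end{align}
The Gram bound gives $\min_ix_i\le2h\|x\|$.
So $f>0=f(0)$ outside a ball of constant radius $R_0$, and this ball contains a minimizer.
The point $x^*=h\sum_{i=0}^nv_i$ has $\|x^*\|\le2$ and $|x_i^*-h|\le\zeta$.
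Therefore $f(x^*)/\eta\le-1+1/(4p)+o(1)$.

The root vector $v_0$ is known from the tree, so the method again defines a strategy.
Apply Theorem~\ref{thm:hiding} with $q=\bar x/\max\{R_0,\|\bar x\|\}$.
If $\|\bar x\|>R_0$, then $f(\bar x)>0$.
Otherwise $\bar x_n\le R_0\omega$, and~\eqref{eq:convex} gives $f(\bar x)/\eta\ge-1+1/p-o(1)$.
In both cases the residual is at least $\eta/(2p)$.
Lemma~\ref{lem:geometry}(ii) bounds the derivatives on the ball of radius $R_0$.
Rescaling and averaging finish the proof as before.
\end{proof}

\section{Discussion}
\label{sec:discussion}

The optimal methods of order $p-1$ for convex minimization~\cite{carmon,kovalev} have residual $\OM(T^{-(3p-2)/2})$ and use $\OM(d^{p-1})$ measurements per round.
So the exponent in Theorem~\ref{thm:convex} is tight, as is the exponent in Theorem~\ref{thm:vi}.
Table~\ref{table:discussion} lists the first cases.

\begin{table}[t]
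\caption{Dimension-free round complexity with arbitrarily many bounded derivatives. The VI column uses the weak gap, and the convex column uses the objective residual.}
\label{table:discussion}
\centering\small
\begin{tabular}{@{}lcc@{}}
\toprule
Measurements per round & Monotone VI, general $\ZM$ & Unconstrained convex\\
\midrule
from $d$ to $o(d^2)$ & $\Theta(\epsilon^{-1})$ & not determined here\\
from $2d^2$ to $o(d^3)$ & $\Theta(\epsilon^{-2/5})$ & $\Omega(\epsilon^{-1/5})$\\
from $4d^3$ to $o(d^4)$ & $\Theta(\epsilon^{-1/4})$ & $\Theta(\epsilon^{-1/5})$\\
\bottomrule
\end{tabular}
\end{table}

The two problem classes behave differently at order three.
In unconstrained convex minimization, Hessians can replace third derivatives~\cite{superfast}, so there is no threshold at $d^3$.
Theorem~\ref{thm:convex} shows that this saving does not extend to fourth derivatives, even with randomization and $o(d^2)$ Hessians per round.
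For operators that are monotone only on the feasible set, which is the setting of~\cite{source,optimal}, Theorem~\ref{thm:vi} rules out such a saving at every order.
In particular, with $o(d^p)$ measurements per round, the H\"older exponent $\nu$ of $\nabla^{p-1}F$ does not enter the complexity in Corollary~\ref{cor:staircase}.

Because the required dimension is polynomial in $T$, the theorems also bound the parallel depth in terms of $d$.
Fix $0<\delta\le1$ and take $T=\lfloor d^{\delta/C}\rfloor$.
For large $d$, a method with $d^{p-\delta}$ measurements in total then needs $d^{\Omega(\delta)}$ rounds to reach accuracy $d^{-\OM(\delta)}$ on these instances.
One round suffices with $\OM(d^p)$ measurements.

The results have three limitations.
First, the constant $C$ is large, and we do not know whether a constant fraction of the tensor must be read in total.
Second, the polytope in Theorem~\ref{thm:vi} has exponentially many vertices, and for $p\ge3$ the operator need not be monotone outside it.
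We do not determine the exact exponents for globally monotone operators on a Euclidean ball.
Third, the bounds concern information in the worst case.
They do not exclude gains in moderate dimension or under additional structure such as low-rank derivatives.

\section{Conclusion}

We have determined the dimension-free round complexity of smooth monotone VIs over general compact convex sets, for budgets of linear measurements that lie between the sizes of two consecutive derivative tensors.
With at least $sd^s$ and $o(d^{s+1})$ measurements per round, it is $\Theta(\epsilon^{-2/(3s-1)})$.
The lower bound holds against randomized methods, for polynomial saddle-point problems, and already in dimension polynomial in $1/\epsilon$ when the budget is smaller than $d^{s+1}$ by a polynomial factor in $1/\epsilon$.
In this setting, a method that cannot afford the next tensor does no better than the optimal method of the current order.

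\end{document}
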